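# Deterministic memoryless exchange rules for the P-matrix linear complementarity problem cycle or take exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton-min algorithm for the linear complementarity problem $0\leqslant x\perp(Mx+q)\geqslant0$ exchanges all the infeasible indices at each iteration, and may cycle when $M$ is a **P**-matrix. We consider all its deterministic variants that leave the strictly feasible indices in place and exchange a nonempty set of infeasible indices, chosen by an arbitrary function of the current pair $(x,Mx+q)$. Suppose that such a variant terminates for every **P**-matrix of order $n$, every $q$, and every initial index set. We show that it then acts like Murty's least-index rule on a subproblem with at least $n/1000$ indices, and that it needs at least $2^{n/1000}-1$ iterations on some problem. For $n\geqslant75$, no variant has this termination property if its new index set is determined by $(x,Mx+q)$ alone.

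**Key-words:** Exponential lower bound, least-index rule, linear complementarity problem, Newton-min algorithm, **P**-matrix, principal pivoting.

## 1 Introduction

For a matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the *linear complementarity problem* asks for $x\in\mathbb R^n$ satisfying

$$\mathrm{LCP}(M,q):\qquad x\geqslant0,\qquad w:=Mx+q\geqslant0,\qquad x^{\mathsf T}w=0 .$$

We write $[\![1,n]\!]:=\{1,\dots,n\}$ and denote by $\mathbf P$ the set of matrices of order $n$ with positive principal minors. These are exactly the matrices for which the problem is uniquely solvable for all $q$ [14; 1958]. No polynomial algorithm is known for this class; see [10; 2026] for a recent account.

The Newton-min algorithm [1; 1984], also known as the primal-dual active set method [8; 2003], guesses which of $x_i$ and $w_i$ vanishes for each $i$. It solves the resulting linear system, and then changes its guess at every index where a variable is negative. Ben Gharbia and Gilbert proved that a nondegenerate matrix is in $\mathbf P$ if and only if this algorithm has no cycle of length two for any $q$ [3; 2013]. Longer cycles do occur on $\mathbf P$ when $n\geqslant3$ [2; 2012].

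It is natural to try to remove these cycles by changing the guess at a well chosen part of the offending indices. Murty's rule takes only the least one. It converges on $\mathbf P$ [12; 1974], but can be exponentially slow [13; 1978]. Practical safeguards keep the block exchanges and carry information from earlier iterations [9, 5; 1994-2015]. This leaves open whether a better use of the current iterate could give both convergence and speed.

We show that it cannot. Let the offending indices to exchange be selected by any function of $(x,w)$, with no assumption of continuity, symmetry, or computability. Suppose that the algorithm terminates for all $M\in\mathbf P$, all $q$, and all initial guesses. Then the following holds.

- On a subproblem with at least $n/1000$ indices, it is the least-index rule (theorem 4.3).
- It needs at least $2^{n/1000}-1$ iterations, from $x=0$, on a problem that the plain Newton-min algorithm solves in at most $n$ iterations (theorem 4.4).
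- If $n\geqslant75$, its new guess cannot be a function of $(x,w)$ alone. It must also use the previous guess at indices where $x_i=w_i=0$ (theorem 4.2).

Exponential lower bounds on $\mathbf P$ were known for individual rules, such as the least-index rule and the uniformly random rule [11; 2002]. Bounds for all algorithms have been obtained in the abstract model of unique sink orientations [15; 2004], where a superpolynomial one has recently been announced [20; 2026]. In that model, the algorithm sees only signs, and the hard orientations need not come from a matrix [19; 2022].

The result closest in spirit to ours is due to Disser, Loho, Maat, and Mosis [6; 2025]. It gives superpolynomial bounds for classes of strategy improvement, policy iteration, and simplex rules that access the data through certain rankings. The rules considered here may use the values of the iterate in any way and may exchange blocks of indices. In return, we use their convergence on the whole of $\mathbf P$, so that our results say nothing about the simplex method.

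## 2 Exchange algorithms

Let $M\in\mathbf P$. For $I\subseteq[\![1,n]\!]$, with complement $I^c$, the equations $w=Mx+q$, $x_{I^c}=0$, and $w_I=0$ have a unique solution, called the *node* of $I$. Its *basic vector* is $z:=x+w$. An index $i$ is *infeasible* if $z_i<0$, *tied* if $z_i=0$, and *strictly feasible* if $z_i>0$. A node solves the problem if and only if it has no infeasible index.

The *status* of an index says whether it belongs to $I$. The pair $(x,w)$ is determined by $I$ and $z$, and is denoted by $\langle I,z\rangle$. It does not depend on the status of the tied indices.

An *exchange algorithm* of order $n$ is given by two arbitrary functions, which do not depend on $M$ and $q$:

- $\Phi$ maps each complementary pair $(x,w)$ having a negative component to a nonempty set of infeasible indices;
- $\Theta$ maps $(I,x,w)$ to a possibly empty set of tied indices.

As long as the current node is not a solution, the algorithm replaces $I$ by

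$$I^+:=I\,\triangle\,\big(\Phi(x,w)\cup\Theta(I,x,w)\big),$$

where $\triangle$ is the symmetric difference. The indices in $I\triangle I^+$ are said to be *exchanged*. The algorithm is *convergent on* $\mathbf P$ if it reaches the solution for every $M\in\mathbf P$, every $q$, and every initial index set. Otherwise, it cycles on some problem with a **P**-matrix.

In the Newton-min algorithm, $\Phi$ returns all the infeasible indices and $\Theta$ returns the tied indices lying in $I$, so that $I^+=\{i:x_i>w_i\}$. In Murty's algorithm, $\Phi$ returns the least infeasible index and $\Theta=\varnothing$. Other examples exchange the most negative variable, all the variables below a threshold, or the negative $x_i$'s before the negative $w_i$'s.

Among nondegenerate matrices, $\mathbf P$ is the largest class on which convergence can be hoped for. For any other such matrix, proposition 4.4 in [3], applied with a strict inequality in its condition on $q_{I^c}$, gives two adjacent nodes with no tie and the same single infeasible index. Every exchange algorithm cycles between them.

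We shall use two operations that preserve **P**-matricity.

- *Scaling.* A variable $x_i$ or $w_i$ can be multiplied by a positive constant, by scaling a column of $M$ or a row of $(M,q)$.
- *Pivoting on $C\subseteq[\![1,n]\!]$.* Swapping the names of $x_i$ and $w_i$ for $i\in C$ yields a problem with a **P**-matrix [17, 4; 1963-2009]. Its basic vector at $C\triangle I$ is the basic vector of the original problem at $I$.

## 3 Consequences of the absence of cycles

In this section, we fix an exchange algorithm that is convergent on $\mathbf P$. We show that its choice between two infeasible indices is, for many pairs of indices, independent of the numerical values and of the status of many other indices.

For $T\subseteq[\![1,n]\!]$ and distinct $a,b\in T$, let $e^{T,ab}$ be the vector equal to $-1$ at $a$ and $b$, to $1$ on the rest of $T$, and to $0$ outside $T$. For an index set $C$, let $G(T,C)$ be the digraph on $T$ defined by

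$$a\to b\quad\Longleftrightarrow\quad b\in\Phi\langle C\triangle\{a\},e^{T,ab}\rangle .$$

This digraph depends on $C$ only through $C\cap T$.

The next lemma builds on the cyclic matrix of order 3 found in [16; 1978] and [2]. The additional variables in its proof bring the tied indices back to their initial status, however the algorithm treats them.

> **Lemma 3.1 (a trap)** *Suppose that $G(T,C)$ contains a path $b\to c\to a$, with $a,b,c$ distinct. Let $z$ satisfy*
> $$z_a<0,\qquad z_b\leqslant0,\qquad z_k=1\ \ (k\in T\setminus\{a,b\}),\qquad z_k\geqslant0\ \ (k\notin T).$$
> *If $z_b=0$, suppose also that $z$ has no other zero component. Then $b$ is not exchanged when the index set is $C\triangle\{a\}$ and the basic vector is $z$.*

PROOF. We assume that $b$ is exchanged and construct a problem on which the algorithm never stops. Rename $a,b,c$ as $1,2,3$, and set

$$\beta:=1-z_2\geqslant1,\qquad K:=\{k\notin T:z_k>0\},\qquad Z:=\{k\notin T:z_k=0\}.$$

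With $\xi:=\sum_{k\in K}x_k$ and $g:=1+\frac12x_1+x_2+x_3$, define $w=Mx+q$ by

$$\begin{aligned}
w_1&=1+x_1+2x_3+2\xi, &\qquad w_k&=g+\xi+\tfrac13x_k&&(k\in K),\\
w_2&=1+\beta x_1+x_2, & w_k&=1+x_k&&(k\in T\setminus\{1,2,3\}),\\
w_3&=1+2x_2+x_3+\xi, & w_k&=x_k&&(k\in Z).
\end{aligned}\tag{3.1}$$

1) *The matrix is in* $\mathbf P$. The indices outside $\{1,2,3\}\cup K$ form a decoupled identity block. Let $W\subseteq K$, and set $h:=3|W|+1$, $r:=1/h$, and $s:=1-r$. The block $M_{WW}$ is the all-ones matrix plus one third of the identity, so that its determinant is positive. The equations $w_W=0$ and $x_{K\setminus W}=0$ give

$$x_k=-3rg\ \ (k\in W),\qquad \xi=-sg,\qquad w_k=rg\ \ (k\in K\setminus W).\tag{3.2}$$

The Schur complement of $M_{WW}$ in the principal submatrix indexed by $\{1,2,3\}\cup W$ is therefore

$$\begin{pmatrix}r&-2s&2r\\ \beta&1&0\\ -s/2&1+r&r\end{pmatrix}.$$

Its principal minors of order 1 are $r,1,r$, those of order 2 are $r+2s\beta,r,r$, and its determinant is $r(1+4\beta)$. All are positive, whatever $W$ is. Hence $M\in\mathbf P$.

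2) *Some nodes.* Consider the index sets $R\cup W\cup W'$, with $R\subseteq\{1,2,3\}$, $W\subseteq K$, and $W'\subseteq Z$. The basic vector is $1$ on $T\setminus\{1,2,3\}$ and $0$ on $Z$, and $W'$ has no effect on it. From (3.1) and (3.2), we get the following values.

| $R$ | $W$ | components 1, 2, 3 of the basic vector | $g$ |
|---|---|---|---|
| $\{1\}$ | empty | $(-1,\ 1-\beta,\ 1)$ | $1/2$ |
| $\{1,2\}$ | empty | $(-1,\ \beta-1,\ 2\beta-1)$ | $\beta-1/2$ |
| $\{2\}$ | any | $(1,\ -1,\ -1)$ | $0$ |
| $\{2,3\}$ | any | $(3,\ -1,\ h)$ | $h$ |
| $\{3\}$ | any | $(-1,\ 1,\ -1)$ | $0$ |
| $\{1,3\}$ | any | $(1,\ 1+\beta,\ (h-3)/2)$ | $h/2$ |
| $\{1\}$ | nonempty | $(h-2,\ 1+\beta(h-2),\ (3-h)/2)$ | $h/2$ |

If $g=0$, the indices in $K$ are tied. If $g>0$, those in $W$ are infeasible and those in $K\setminus W$ are strictly feasible. Since $h=1$ for an empty $W$ and $h\geqslant4$ otherwise, no node in the table is a solution. We discard the second row when $\beta=1$.

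Now multiply $x_1$ by $-z_1$, multiply $w_k$ by $2z_k$ for $k\in K$, and pivot on $C$. No sign changes. The pairs $(x,w)$ of the first, third, and fifth rows become

$$\langle C\triangle\{1\},z\rangle,\qquad\langle C\triangle\{2\},e^{T,23}\rangle,\qquad\langle C\triangle\{3\},e^{T,31}\rangle .$$

3) *The algorithm cannot leave the table.*

- In the first row, index 2 is exchanged by assumption, while 3 and the indices in $K$ are not. This leads to the second or third row. If $\beta=1$, index 1 is the only infeasible one, and the third row is reached.
- From the second row, $R$ becomes $\{2\}$.
- In the third row, index 3 is exchanged, because $2\to3$. Hence $R$ becomes $\{2,3\}$ or $\{3\}$.
- From the fourth row, $R$ becomes $\{2,3\}$ or $\{3\}$.
- In the fifth row, index 1 is exchanged, because $3\to1$. Hence $R$ becomes $\{1,3\}$ or $\{1\}$.
- In the last two rows, indices 1 and 2 are strictly feasible. Hence $R$ becomes $\{1,3\}$ or $\{1\}$.

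This contradicts convergence on $\mathbf P$. $\square$

Taking $z=e^{T,ab}$ in the lemma shows that

$$G(T,C)\ \text{has no directed triangle.}\tag{3.3}$$

On the other hand, these digraphs have many arcs on average, since $\Phi$ must select something. The next lemma implies that they then contain many paths of length two. When $E=F$, it is the classical bound of $t^2/2$ arcs for a digraph with no directed triangle; see [7; 1976].

> **Lemma 3.2 (counting pairs)** *Let $E\subseteq F$ be sets of ordered pairs of distinct elements of a set of size $t$. Suppose that there are no $a,b,c$ with $(a,b)\in F$ and $(b,c),(c,a)\in E$. Then $|F|+5|E|\leqslant3t^2$.*

PROOF. Give weight 6 to the pairs in $E$, weight 1 to those in $F\setminus E$, and weight 0 to the others. We bound the total weight by induction on $t$, the cases $t\leqslant1$ being trivial.

1) Suppose that $(a,b)$ and $(b,a)$ are both in $E$, and let $c$ be another element. If one of $(b,c)$ and $(c,a)$ is in $E$, the other is not in $F$. These two pairs therefore weigh at most 6 together, and so do $(a,c)$ and $(c,b)$. Removing $a$ and $b$ bounds the total weight by $12+12(t-2)+3(t-2)^2=3t^2$.

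2) Suppose that $E$ contains no two opposite pairs. Call two elements adjacent if they form a pair of $E$ in some order. Let $\nu(a)$ be the number of other elements not adjacent to $a$, and let $N:=\frac12\sum_a\nu(a)$. With $H:=\{(a,b)\in E:(b,a)\in F\}$, we have

$$|E|=\tbinom t2-N\qquad\text{and}\qquad|F\setminus E|\leqslant2N+|H| .$$

Denote by $d^+$ and $d^-$ the out-degrees and in-degrees in $H$. By the assumption of the lemma, the out-neighbors in $H$ of an element are pairwise nonadjacent, and so are its in-neighbors. Hence $d^+(a)\leqslant\nu(b)+1$ and $d^-(b)\leqslant\nu(a)+1$ for every $(a,b)\in H$.

Charge $(a,b)\in H$ to $b$ if $d^-(b)\leqslant d^+(a)$, and to $a$ otherwise. In the first case $d^-(b)\leqslant\nu(b)+1$, and in the second case $d^+(a)\leqslant\nu(a)+1$. An element $a$ is thus charged at most $2(\nu(a)+1)$ times, so that $|H|\leqslant4N+2t$. The total weight is at most $6\binom t2+2t\leqslant3t^2$. $\square$

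Let $A\subseteq[\![1,n]\!]$ and $J\subseteq A^c$. We say that $(I,z)$ is *regular* if $I\setminus A=J$ and $z=1$ on $A^c$.

Let $a,b\in A$ be distinct, and let their two statuses be given. We say that $b$ is *blocked* by $a$ if $b$ is not exchanged at any regular $(I,z)$ having these statuses and satisfying

$$z_a<0,\qquad z_b\leqslant0,\qquad z_k>0\ \ (k\neq a,b).$$

The two indices cannot block each other, as one sees by taking $z_a$ and $z_b$ negative. The pair $\{a,b\}$ is *settled* if, for each of the four choices of statuses, one of its indices is blocked. The other index is then said to be *selected*.

> **Proposition 3.3 (most pairs are settled)** *Let $2\leqslant p\leqslant n$. There are a set $A$ of $p$ indices and a set $J\subseteq A^c$ such that at most $12p(p-1)/(n-p+1)$ pairs in $A$ are not settled.*

PROOF. 1) *Counting on a fixed support.* Fix a set $T$ of size $t:=n-p+2$. For $C\subseteq T$, let $E_C$ be the set of arcs of $G(T,C)$. Let $F_C$ be the set of pairs $(a,b)$ of distinct indices in $T$ for which this digraph has no path $b\to c\to a$. By (3.3), $E_C\subseteq F_C$, and lemma 3.2 applies.

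Call *question* a couple $(X,\{a,b\})$, where $X\subseteq T$ and $a,b\in T$ are distinct. There are $Q:=2^t\binom t2$ questions. Associate with each of them the two triples $(X\triangle\{a\},a,b)$ and $(X\triangle\{b\},b,a)$. Every triple $(C,a,b)$ is obtained exactly once in this way.

Since $\Phi\langle X,e^{T,ab}\rangle$ is nonempty, at least one of the two triples of a question is an arc. Call the question *ambiguous* if $(a,b)\in F_{X\triangle\{a\}}$ and $(b,a)\in F_{X\triangle\{b\}}$. If $Q'$ questions are ambiguous, then

$$6Q+Q'\leqslant\sum_{C\subseteq T}\big(|F_C|+5|E_C|\big)\leqslant3t^2\,2^t .$$

Therefore $Q'/Q\leqslant6/(t-1)$.

2) *Averaging.* Choose uniformly at random a set $A$ of size $p$, a set $J\subseteq A^c$, a pair $\{a,b\}\subseteq A$, and a set $Y\subseteq\{a,b\}$. Given $T:=A^c\cup\{a,b\}$, the couple $(J\cup Y,\{a,b\})$ is a uniformly distributed question on $T$.

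If this question is not ambiguous, lemma 3.1 shows that one of $a$ and $b$ is blocked for the statuses described by $Y$. There are four sets $Y$, so that $\{a,b\}$ is unsettled with probability at most $24/(t-1)$. For some $A$ and $J$, there are thus at most $24\binom p2/(t-1)$ unsettled pairs. $\square$

## 4 The least-index rule cannot be avoided

The index selected in a settled pair may still depend on the two statuses. We first describe this dependence.

Consider an algorithm that is convergent on $\mathbf P$, sets $A$ and $J$ as above, and a set $A_1\subseteq A$ in which all the pairs are settled. A *literal* $u$ is an index of $A_1$ together with a status, and $\bar u$ is the same index with the other status. For literals $u$ and $v$ of distinct indices $a$ and $b$, write $u\to v$ if $b$ is selected when the statuses are $\bar u$ and $v$. The pair $\{a,b\}$ is *cyclic* if its literals can be named so that $u\to v\to\bar u\to\bar v\to u$.

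> **Lemma 4.1 (the digraph of literals)**
>
> (i) *For literals $u$ and $v$ of distinct indices, exactly one of $u\to v$ and $\bar v\to\bar u$ holds.*
>
> (ii) *There is no directed triangle.*
>
> (iii) *If a literal $y$ of a third index is adjacent to the four literals of a cyclic pair, then the arcs joining $y$ to them all leave $y$ or all enter $y$.*

PROOF. The two arcs in (i) are the two possible selections for the statuses $\bar u$ and $v$.

A triangle involves three distinct indices. If $C$ gives them the statuses of the three literals and $C\setminus A=J$, it yields a triangle of $G([\![1,n]\!],C)$, against (3.3). This proves (ii).

If $y\to u$ and $u\to v$ is an arc of the cycle, then $v\to y$ is excluded by (ii), so that $y\to v$. Going around the cycle gives (iii). $\square$

The version of the Newton-min algorithm studied in [3] is designed so that $I^+$ depends only on $(x,w)$. Our first theorem says that, in large dimension, this property alone rules out convergence on $\mathbf P$.

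> **Theorem 4.2 (ties must be remembered)** *Let $n\geqslant75$. An exchange algorithm for which $I^+$ is a function of $(x,w)$ alone cycles on some problem with a **P**-matrix.*

PROOF. Suppose that it is convergent on $\mathbf P$. Since $72/(n-2)<1$, proposition 3.3 gives a set $A=A_1$ of three indices in which all the pairs are settled.

Let $a,b\in A$ be distinct and let $u$ be a literal of $a$. Take $z$ equal to $-1$ at $a$, to $0$ at $b$, and to $1$ elsewhere. Take $I$ with $I\setminus A=J$ that gives $a$ the status $\bar u$. Since $\langle I,z\rangle=\langle I\triangle\{b\},z\rangle$, these two index sets have the same successor. Hence $b$ is exchanged for one of them, and is not blocked for the corresponding statuses. This shows that an arc goes from $u$ to a literal of $b$.

By lemma 4.1(i), there are exactly four arcs between the literals of $a$ and $b$. Exactly one of them therefore leaves each literal. If $u\to v$, repeated use of lemma 4.1(i) gives $v\to\bar u$, $\bar v\to u$, and $\bar u\to\bar v$. All three pairs in $A$ are thus cyclic.

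A literal $y$ of the third index is then adjacent to the four literals of $a$ and $b$. It receives an arc from one literal of $a$ and sends an arc to the other. This contradicts lemma 4.1(iii). $\square$

If $\Theta$ is that of the Newton-min algorithm, $n=3$ already suffices. Take $w_i=1+x_i+x_{i-1}$, with indices modulo 3, and pivot on $\{1,2,3\}$. At the node of $\{i\}^c$, the only infeasible index is $i$, and $i+1$ is tied. The next index set is $\{i+1\}^c$, for any $\Phi$.

We now come to the main result.

> **Theorem 4.3 (a least-index subproblem)** *Suppose that an exchange algorithm of order $n$ is convergent on $\mathbf P$. Then there are a set $L$ of at least $n/1000$ indices, a total order $\prec$ on $L$, and a set $J\subseteq L^c$ with the following property. If $I\setminus L=J$, if $z=1$ on $L^c$, and if $z$ has a negative component and no zero component, then $\Phi\langle I,z\rangle$ consists only of the $\prec$-least infeasible index.*

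PROOF. If $n\leqslant1000$, any singleton $L$ is suitable. Let $n>1000$.

1) *Settled pairs.* Apply proposition 3.3 with $p=\lceil n/2\rceil$. The graph of the unsettled pairs has average degree at most $24(p-1)/(n-p+1)\leqslant24$. By Turán's theorem [18; 1941], a graph with $p$ vertices and average degree at most $d$ has an independent set of size at least $p/(d+1)$. Hence there is $A_1\subseteq A$, with $|A_1|\geqslant n/50$, in which all the pairs are settled.

2) *A total order.* Say that two literals are *doubly joined* if there are arcs between them in both directions. By lemma 4.1(i), literals $u$ and $v$ of distinct indices are doubly joined if and only if $\bar u$ and $\bar v$ are nonadjacent.

Suppose that $u$ is doubly joined to literals $v_1,v_2,v_3$ of three distinct indices. These are pairwise nonadjacent by lemma 4.1(ii). Then $\bar v_1,\bar v_2,\bar v_3$ are pairwise doubly joined, which gives a directed triangle. The two literals of an index are therefore doubly joined to literals of at most four other indices. A greedy choice gives $A_2\subseteq A_1$, with $|A_2|\geqslant n/250$, that has no doubly joined literals.

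In $A_2$, literals of distinct indices are joined by exactly one arc, and $u\to v$ is equivalent to $\bar u\to\bar v$. Consequently, either a pair of indices is cyclic, or its four arcs go from the same index to the other. By lemma 4.1(iii), the cyclic pairs are disjoint. Removing one index from each of them leaves a set $A_3$ with $|A_3|\geqslant n/500$.

For $a,b\in A_3$, write $b\prec a$ if the four arcs go from $a$ to $b$. By lemma 4.1(ii), this is a total order. We have obtained the following property.

> $(*)$ If $(I,z)$ is regular and has no tie, and if it has exactly two infeasible indices, both in $A_3$, then only the $\prec$-smaller one is exchanged.

3) *Any number of infeasible indices.* Let $L$ consist of the elements of odd rank in $A_3$, so that $|L|\geqslant n/1000$. We show that, if $(I,z)$ is regular, has no tie, and has a nonempty set $S\subseteq L$ of infeasible indices, then $\Phi\langle I,z\rangle=\{\min S\}$. This implies the theorem. We use induction on $|S|$, the case $|S|=1$ being clear.

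Let $i:=\min S$ and $B:=\Phi\langle I,z\rangle$. Suppose that $j:=\max B$ differs from $i$. Choose $m\in A_3\setminus L$ with $i\prec m\prec j$, and note that $z_m>0$. The elements of $B':=B\setminus\{i,j\}$ lie strictly between $i$ and $j$.

Set $\beta:=1-z_j>1$. Let $\sigma_k:=-1$ if $k\in B'$ and $\sigma_k:=1$ otherwise. For a large number $N$, consider the problem

$$\begin{gathered}
w_i=1+x_i+2x_m,\qquad w_j=1+\beta x_i+x_j,\qquad w_m=1+2x_j+x_m,\\
w_k=x_k+g_k\ \ (k\in A\setminus\{i,j,m\}),\qquad w_k=x_k+1\ \ (k\notin A),
\end{gathered}\tag{4.1}$$

where

$$g_k:=N+(N-z_k)x_i+(N-\sigma_k)x_j+(N-1)x_m .$$

Its matrix is block triangular. The diagonal blocks are an identity matrix and the matrix of order 3 in the proof of lemma 3.1 with $r=1$. Hence it is in $\mathbf P$.

Let $R$ be the part of the index set lying in $\{i,j,m\}$. The components $i,j,m$ of the basic vector are given by the table in that proof, with $h=1$. For $R=\{i\}$, $\{j\}$, and $\{m\}$, the value of $g_k$ is $z_k$, $\sigma_k$, and $1$, respectively. For $R=\{i,j\}$, $\{j,m\}$, and $\{m,i\}$, it is

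$$z_k+(\beta-1)(N-\sigma_k),\qquad\sigma_k+N-1,\qquad1+N-z_k .$$

We choose $N$ so that these last three numbers are positive for every $k$. Component $k$ of the basic vector is $-g_k$ if $k$ is in the index set, and $g_k$ otherwise.

Multiply $x_i$ by $-z_i$, multiply $w_m$ by $z_m$, and pivot on $I\triangle\{i\}$. We keep naming the index sets as before the pivot. The set $\{i\}$ then corresponds to $(I,z)$, and its successor is $\{i,j\}\cup B'$ or $\{j\}\cup B'$. All the nodes listed below are regular and have no tie.

- At $\{i,j\}\cup B'$, the infeasible set is $\{i\}\cup B'\subseteq S\setminus\{j\}$. By induction, only $i$ is exchanged.
- At $\{j\}\cup B'$, the infeasible set is $\{j,m\}$. By $(*)$, only $m$ is exchanged.
- At $\{j,m\}\cup B''$, with $B''\subseteq B'$, the infeasible set is $\{j\}\cup B''\subseteq S\setminus\{i\}$. By induction, the elements of $B'$ are removed one by one, and then $j$ is removed.
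- At $\{m\}$, the infeasible set is $\{m,i\}$. By $(*)$, only $i$ is exchanged.
- At $\{m,i\}$, the only infeasible index is $m$.

The algorithm is back at $\{i\}$, which contradicts its convergence. Hence $B=\{i\}$. $\square$

It remains to place Murty's example [13] on the indices in $L$.

> **Theorem 4.4 (cycling or exponential time)** *For every exchange algorithm of order $n$, at least one of the following holds:*
>
> (i) *it cycles, from some index set, on some problem with a **P**-matrix;*
>
> (ii) *started from $I=\varnothing$, it needs at least $2^{n/1000}-1$ iterations on some problem with a **P**-matrix.*
>
> *In (ii), the matrix can be taken with entries in $\{0,1,\pm2\}$ and unit triangular up to a reordering of the indices, and $q$ can be taken integral with $\|q\|_\infty\leqslant2n$.*

PROOF. Suppose that (i) fails, and take $L$, $\prec$, and $J$ from theorem 4.3. Define

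$$\begin{aligned}
w_k&=x_k-1&&(k\in J),\\
w_k&=x_k+1&&(k\notin L\cup J),\\
w_k&=x_k-1+2\sum_{l\in L,\ l\succ k}x_l+2\sum_{l\in J}(1-x_l)&&(k\in L).
\end{aligned}$$

These data have the announced form. At an index set $I\subsetneq J$, the infeasible set is $J\setminus I$ and there is no tie. The algorithm therefore reaches $I=J$.

For $J\subseteq I\subseteq J\cup L$, we have $z=1$ on $L^c$. Back substitution gives

$$z_k=-(-1)^{|\{l\in I\cap L\,:\,l\succeq k\}|}\qquad(k\in L).$$

Theorem 4.3 thus applies at every further iteration. Exchanging $k$ changes the sign of $z_l$ exactly for the $l\in L$ with $l\preceq k$. Read the infeasible indices as the nonzero binary digits of an integer, the $\prec$-least index being the least significant. This integer equals $2^{|L|}-1$ at $I=J$, and each iteration decreases it by one. $\square$

On this problem, all the basic variables are odd integers, so that no tie occurs. After $k$ iterations, the plain Newton-min algorithm has given their final status to the first $k$ indices in the order of substitution. It therefore stops after at most $n$ iterations.

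We end this section with two variants of the lower bound.

> **Corollary 4.5**
>
> 1) *Suppose that $\Phi$ and $\Theta$ may also depend on $q$. An algorithm that is convergent on $\mathbf P$ still needs at least $2^{(n-1)/1000}-1$ iterations on some problem with a **P**-matrix.*
>
> 2) *Suppose that $\Theta=\varnothing$ and that $\Phi$ depends only on the signs of the components of $(x,w)$. If the algorithm terminates for all positive definite (not necessarily symmetric) matrices, all $q$, and all initial index sets, then it needs at least $2^{n/1000}-1$ iterations on some problem with such a matrix.*

PROOF. 1) Fix $q=(1,\dots,1,-1)$. With a problem $(M',q')$ of order $n-1$, associate

$$M=\begin{pmatrix}M'&q'-\mathbf 1\\0&1\end{pmatrix},$$

which is a **P**-matrix if $M'$ is. When $n\in I$, we have $x_n=1$, the index $n$ is never exchanged, and the other equations are those of $(M',q')$. This defines a convergent exchange algorithm of order $n-1$, to which theorem 4.4 applies.

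2) Only signs matter now, and the case $z_b=0$ of lemma 3.1 is trivial. In (3.1), the set $W$ stays empty, so that the terms in $\xi$ can be deleted. In (3.1) and (4.1), replace the three off-diagonal coefficients of the cyclic block by $3/2$. The signs at the visited nodes are unchanged, for large $N$. The symmetric part of this block now has eigenvalues $5/2,1/4,1/4$.

Multiplying $g$ and the $g_k$'s by a small positive number then makes both matrices positive definite. Pivoting preserves this property, since it preserves $x^{\mathsf T}w$. Hence the conclusion of theorem 4.3 holds. Finally, a positive diagonal similarity makes the triangular matrix of theorem 4.4 positive definite, and changes no sign. $\square$

## 5 Discussion and perspectives

A terminating exchange algorithm visits each index set at most once. The worst-case iteration count of every exchange algorithm that is convergent on $\mathbf P$ is therefore $2^{\Theta(n)}$. We have not tried to optimize the constants $1000$ and $75$.

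These results do not settle the complexity of the problem on $\mathbf P$. They show that a polynomial method moving from node to node must leave the framework of section 2. It could use past iterates, random choices, or entries of $M$. It could also exchange strictly feasible indices, or let the status of the tied indices influence its choice among the infeasible ones.

The last possibility marks a limit of our proof. Lemma 3.1 uses ties to hide part of the index set, and the problem in theorem 4.4(i) may accordingly have tied indices. We do not know whether a superpolynomial bound holds when $\Phi$ is an arbitrary function of $(I,x,w)$, or when termination is required only for generic $q$. The same question arises for memoryless rules that draw the exchanged set at random. A single cycle is not enough to defeat such a rule, so that a counterpart of lemma 3.1 would need a trap with a long expected exit time.
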